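# Approximating Every Layer of the Density-friendly Graph Decomposition in O(log n / ε) Local Iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The locally-dense decomposition of a graph is encoded by a vector $r^G$ that records the density of the layer containing each node. Danisch, Chan and Sozio [WWW 2017] approximate $r^G$ by iterations that take linear work and pass information only along edges. Their iteration bound, like that of its accelerated successor, grows polynomially with the graph. We give a deterministic algorithm of the same kind that approximates every coordinate of $r^G$ within a factor $1+\epsilon$ in $O(\epsilon^{-1}\log n)$ iterations, for arbitrary degrees and positive edge weights. This is optimal among local algorithms when $n^{-c}\le\epsilon\le 1/6$, for any fixed $c<1$. The best previous bound, which allows unlimited messages and computation, was $O(\epsilon^{-2}\log^2 n)$ rounds, and its tightness was posed as an open problem. On hypergraphs with edges of size at most $k$, approximating $r^G$ costs only an extra factor polylogarithmic in $k$. On graphs, we also reach Euclidean error $\epsilon$ in $O(\log n+\|r^G\|_2/\epsilon)$ iterations.

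## 1. INTRODUCTION

The locally-dense decomposition of Tatti and Gionis [20] divides a graph into layers of decreasing density. The first layer is the maximal densest subgraph, and the others describe the rest of the graph. The decomposition is determined by the *maximal density vector* $r^G$, where $r^G(u)$ is the density of the layer containing $u$.

Danisch, Chan and Sozio [13] approximate $r^G$ with a Frank-Wolfe method that scales to billions of edges. Its iterations are *local*: each takes linear work, and nodes communicate only with their incident edges. Their main theorem [13, Corollary 4.9] gives $\|r-r^G\|_2\le\epsilon$ after more than $4\Delta\sum_e w_e^2/\epsilon^2$ iterations, where $\Delta$ is the maximum degree. Harb, Quanrud and Chekuri [15] reduced this to $O(\sqrt{m\Delta}/\epsilon)$ on unweighted graphs with $m$ edges.

Both bounds control a sum over all nodes, and they need polynomially many iterations to guarantee accuracy at any one node. Christiansen, van der Hoog and Rotenberg [11] studied the guarantee that *every* coordinate is correct within a factor $1+\epsilon$. On unweighted graphs they achieve it in $O(\epsilon^{-2}\log^2n)$ rounds of the LOCAL model, and they ask whether this is tight. In the CONGEST model, their deterministic algorithm takes $\mathrm{poly}(\epsilon^{-1},\log n)\cdot2^{O(\sqrt{\log n})}$ rounds, and their randomized bound is at least of order $\epsilon^{-5}\log^6n$.

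We prove the following. All algorithms are deterministic and allow arbitrary positive weights.

- **Graphs.** In $O(\epsilon^{-1}\log n)$ local iterations we approximate every coordinate of $r^G$ within a factor $1+\epsilon$. As in [13], the output includes a distribution of the edge weights that induces the approximation (Theorems 4.7 and 4.9). If the weights are polynomially bounded integers and $1/\epsilon$ is polynomially bounded, the estimates alone take $O(\epsilon^{-1}\log n)$ CONGEST rounds.
- **Hypergraphs.** If edges have at most $k$ nodes and $\kappa=\lceil\log_2k\rceil$, the estimates take $O((\epsilon^{-1}+\log\kappa)\,\kappa\log n)$ iterations (Theorem 4.7).
- **Euclidean error.** On graphs, $O(\log n+\|r^G\|_2/\epsilon)$ iterations give $\|r-r^G\|_2\le\epsilon$ (Theorem 4.10). We always have $\|r^G\|_2^2\le\Delta\sum_ew_e^2$, and on a star the two sides differ by a factor of more than $m$. Apart from the additive $\log n$, our bound is therefore never worse than that of [15], and it can be polynomially better.
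- **Optimality.** For $\epsilon\le1/6$ and $n\ge3/\epsilon$, the coordinate-wise guarantee requires $\Omega(\epsilon^{-1}\log(\epsilon n))$ LOCAL rounds (Theorem 5.1). Together with the upper bound, this answers the question of [11].

The main new ingredient is a momentum method that tells every node whether its density is above or below a threshold. The usual analysis of momentum bounds a single global energy, which could concentrate on a few nodes and mislead them. In our method the nodes move in one direction only and at bounded speed. We show that neither the sparse part nor the dense part of the graph can then draw energy from the rest. Each part has its own exponentially weighted energy, which controls each of its nodes.

**Related work.** Chan, Sozio and Sun [7] obtain approximation factors close to 2 in logarithmically many rounds, and we start from their procedure. Chan and Xue [8] derive multiplicative guarantees for $r^G$ from proportional response dynamics. Near-linear dependence on $1/\epsilon$ is known for problems with a single global objective. Examples are the maximum density, in the LOCAL model [19] and by area convexity [18, 5, 17], and fractional matching [12]. Distributed load balancing with a global convex objective is studied in [2]. Guarantees on such objectives do not determine the individual coordinates of $r^G$.

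Our results concern local iterations, and we claim no improvement in sequential time. Sequentially, the exact decomposition takes almost-linear time by minimum-cost flow [10, 15], coordinate descent converges linearly [17], and the densest subgraph has a linear-time approximation scheme [14].

Section 2 fixes notation. Section 3 describes the algorithms, Section 4 analyzes them, and Section 5 gives the lower bounds.

## 2. PRELIMINARIES

Let $G=(V,E,w)$ have $n\ge2$ nodes and $m$ edges with positive weights. Edges are distinct non-empty subsets of $V$ of size at most $k$, where $k\ge2$, and we put $\kappa:=\lceil\log_2k\rceil$. We call $G$ a *graph* if $k=2$, so self-loops are allowed. Isolated nodes have density zero, and we assume there are none.

The density of a non-empty $S\subseteq V$ is the weight of the edges contained in $S$, divided by $|S|$. The decomposition is obtained by repeatedly removing the maximal densest subset $S$. Edges inside $S$ disappear, and every other edge $e$ becomes $e\setminus S$. The value $r^G(u)$ is the density of the set containing $u$ at the time of its removal.

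Following [13], let $\mathcal D(G)$ be the set of non-negative vectors $\alpha=(\alpha^e_u)_{u\in e\in E}$ with $\sum_{u\in e}\alpha^e_u=w_e$ for every $e$. Such a vector induces $r(u)=\sum_{e\ni u}\alpha_u^e$, and $(r,\alpha)$ is called an *invariant pair*. Fix a minimizer $\alpha^*$ of $Q(\alpha):=\|r\|_2^2$ over $\mathcal D(G)$.

**Fact 2.1** ([13, Lemmas 4.2, 4.8, 4.10 and Corollary 4.4]; see also [8] for hypergraphs)

*(a) The vector $\alpha^*$ induces $r^G$. If $\alpha^{*e}_u>0$, then $r^G(u)=\min_{v\in e}r^G(v)$.*

*(b) Every invariant pair satisfies $\|r-r^G\|_2^2\le Q(\alpha)-Q(\alpha^*)$ and $\min_ur(u)\le\min_ur^G(u)$.*

By Cauchy-Schwarz, $r^G(u)^2\le\Delta\sum_{e\ni u}(\alpha^{*e}_u)^2$. Summing over $u$ gives $\|r^G\|_2^2\le\Delta\sum_ew_e^2$.

**Problem Definition.** Given $\epsilon\in(0,1]$, find an *$\epsilon$-accurate* vector $r$, meaning that
$$r^G(u)/(1+\epsilon)\le r(u)\le(1+\epsilon)\,r^G(u)\qquad\text{for all }u\in V.$$

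Sorting by such a vector correctly orders any two layers whose densities differ by a factor of more than $(1+\epsilon)^2$, however small or sparse those layers are.

**Definition 2.2 (Local Iteration)** *An iteration consists of a constant number of exchanges between the edges and their nodes, with $O(\sum_e|e|)$ operations in total.*

Operations on reals, including $\exp$, $\log$ and rounding, have unit cost. The only global information is $\epsilon$, $k$, $n$ and $m$, and polynomial upper bounds on the last two suffice. An iteration takes $O(1)$ rounds in the LOCAL model, where adjacent nodes exchange arbitrary messages in synchronous rounds. The CONGEST model limits these messages to $O(\log n)$ bits.

## 3. ALGORITHMS

We first compare all densities with one threshold. Repeated comparisons give an accurate vector, from which we recover an invariant pair. All proofs are in Section 4.

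### 3.1 Threshold Test

Let $\lambda>0$. Some nodes may already know their side of $\lambda$. A partition $(V_-,V_0,V_+)$ of $V$ is *valid* if $r^G\le\lambda$ on $V_-$ and $r^G\ge\lambda$ on $V_+$. An edge is *live* if it meets $V_0$ and avoids $V_-$.

Each node of $V_0$ has a height and an upward speed in $[0,1]$. A live edge gives most of its weight to its lowest nodes. A node accelerates when it receives more than $\lambda$, and slows down when it receives less. The exponential sharing rule is familiar from proportional allocation [1], and the look-ahead in line 3 is Nesterov's [16]. We write $\mathrm{clip}$ for the projection onto $[0,1]$.

**Algorithm 1** TEST$(\lambda,\eta,V_-,V_0,V_+)$, for $0<\eta<1$

1. Set $\theta:=1/8$, $K:=\lceil20\kappa/\eta\rceil$ and $T:=\lfloor32K\ln(6n)\rfloor+1$.
2. Set $h^0_u:=0$ and $s_u^0:=1$ for $u\in V_0$. For $t=0,\dots,T-1$, perform lines 3–6 for all $u\in V_0$ in parallel.
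3. $\quad y_u^t:=h_u^t+\theta s_u^t$.
4. $\quad\pi_u^e:=\exp(-y_u^t)\big/\sum_{v\in e\cap V_0}\exp(-y_v^t)$ for each live $e\ni u$.
5. $\quad f_u^t:=\lambda^{-1}\sum_{\text{live }e\ni u}w_e\pi_u^e$. Let $\hat f_u^t$ be any multiple of $1/K$ within $1/K$ of $f_u^t$.
6. $\quad s_u^{t+1}:=\mathrm{clip}(s_u^t+\hat f_u^t-1)$ and $h_u^{t+1}:=h_u^t+\theta s_u^{t+1}$.
7. Each $u\in V_0$ answers HIGH if $h_u^T\ge\theta T/2$, and LOW otherwise.

### 3.2 Estimating the Density Vector

Each node keeps an interval $[l_u,l_u+4\delta]$ containing $\log_2r^G(u)$. The first intervals come from the elimination procedure of [7], adapted to hypergraphs. Each later stage halves their length. A stage may use many thresholds, but each node takes part in only three tests. Powers of two may have negative exponents.

**Algorithm 2** ESTIMATE$(\epsilon)$

1. Set $b_0(u):=\infty$. For $t=0,\dots,\lfloor\log_2n\rfloor$, let $b_{t+1}(u)$ be the largest power of two $b$ such that the edges $e\ni u$ with $\min_{v\in e}b_t(v)\ge b$ have total weight at least $b$. Call the last value $b(u)$.
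2. Let $\delta$ be the least power of two with $\delta\ge\kappa$. Let $l_u$ be the largest multiple of $\delta$ not exceeding $\log_2b(u)-\kappa-1$.
3. While $\delta>\epsilon/16$, perform lines 4–6.
4. $\quad$For all $c\in\delta\mathbb Z$ in parallel, put $V_+:=\{u:l_u\ge c\}$ and $V_-:=\{u:l_u+4\delta\le c\}$, and let $V_0$ contain the other nodes. If $V_0\neq\emptyset$, run TEST with $\lambda=2^c$ and $\eta=\min(\delta,1)/4$.
5. $\quad$Let $c_u$ be the largest $c$ at which $u$ answered HIGH in this stage, or $l_u$ if there is none.
6. $\quad$Set $l_u:=c_u-\delta/2$ for all $u$, and then $\delta:=\delta/2$.
7. Return $\tilde r(u):=2^{l_u}$.

### 3.3 Recovering an Invariant Pair

Given $\tilde r$, each node $u$ claims a fraction $\beta_u^e\in[0,1]$ of each incident edge, subject to
$$\tilde r(u)\le\sum_{e\ni u}w_e\beta_u^e\le(1+\epsilon/4)\,\tilde r(u).$$
Let $\mathcal K$ be the set of such vectors $\beta$. We want every residual $g_e(\beta):=\sum_{u\in e}\beta_u^e-1$ to be small.

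Keeping the node constraints exact is the width reduction of [3]. We combine it with Sherman's area convexity method [18], as Nguyen and Ene [17] do for the maximum density. The variant below is two-sided and needs neither global normalization nor an inner loop.

For $\omega=(\xi,\psi)\in\mathbb R^E\times\mathbb R^E$, define
$$\Lambda(\omega,\beta):=\sum_e\Big[\cosh(\xi_e)\big(2k-\|\beta^e\|_2^2\big)-\psi_e\,g_e(\beta)\Big].$$
Let $\beta(\omega)$ be the unique maximizer of $\Lambda(\omega,\cdot)$ on $\mathcal K$. With $\beta=\beta(\omega)$, put
$$F(\omega):=\Big(g_e(\beta),\ \sinh(\xi_e)\big(2k-\|\beta^e\|_2^2\big)\Big)_{e\in E}.$$

**Algorithm 3** RECOVER$(\tilde r,\epsilon)$

1. Set $\omega:=0$, $\tau:=1/(10k)$ and $T:=\lceil40k\ln(4m)/\epsilon\rceil$.
2. Repeat $T$ times: $\omega':=\omega+\tau F(\omega)$, and then $\omega:=\omega+\tau F(\omega')$.
3. Let $\bar\beta$ be the average of the $T$ vectors $\beta(\omega')$.
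4. Return $\alpha_u^e:=w_e\bar\beta_u^e/(1+g_e(\bar\beta))$ and the induced vector $r$.

## 4. ANALYSIS

We establish the following, in order.

1. Algorithm 1 answers correctly at every node whose density is not close to $\lambda$.
2. Algorithm 2 returns an accurate vector.
3. Algorithm 3 turns this vector into an accurate invariant pair.
4. On graphs, such a pair preconditions the problem of minimizing $Q$.

### 4.1 Correctness of the Threshold Test

Fix a valid partition, and scale the weights so that $\lambda=1$. The first lemma is the reason that degrees and weights do not enter our bounds.

**Lemma 4.1 (Heavily Loaded Nodes Keep Their Speed)** *If $f_u^t>3$, then $s_u^t=s_u^{t+1}=1$.*

PROOF. Whenever $\hat f_u\ge2$, the next speed is 1. This gives $s_u^{t+1}=1$. Also $s_u^0=1$, so suppose $t\ge1$. All coordinates of $y^t-y^{t-1}=\theta(2s^t-s^{t-1})$ lie in $[-\theta,2\theta]$. Hence each share $\pi_u^e$ changes by a factor of at most $\exp(3\theta)$ between the two iterations. It follows that $\hat f_u^{t-1}\ge3\exp(-3/8)-1/20>2$, so $s_u^t=1$. □

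We treat sparse and dense nodes together using a sign $\sigma$. Put
$$S:=\begin{cases}\{u\in V_0:r^G(u)\le1-\eta\}&\text{if }\sigma=1,\\ \{u\in V_0:r^G(u)\ge1+\eta\}&\text{if }\sigma=-1.\end{cases}$$

**Lemma 4.2 (Comparison Weights)** *There is a family $E'$, consisting of live edges that meet $S$ and of extra self-loops in $S$, with weights $w'_e\ge0$ such that the following hold.*

*(a) Each $w'_e$ can be distributed within $e\cap S$ so that every node of $S$ receives exactly $1-\sigma\eta$ in total.*

*(b) Put $\pi_u^e:=1$ on the extra loops, and let $f'_u:=\sum_{e\in E':u\in e}w'_e\pi_u^e$. In every iteration, $\sigma f_u\le\sigma f'_u$ and $f'_u\le f_u+1$ for all $u\in S$.*

*(c) If $\sigma=-1$, then $e\cap V_0\subseteq S$ for all $e\in E'$.*

PROOF. For $\sigma=1$, take all live edges that meet $S$, with their own weights. A node minimizing $r^G$ on such an edge has $r^G\le1-\eta$. It is not in $V_+$ by validity, and it is not in $V_-$ because the edge is live, so it lies in $S$. By Fact 2.1(a), $\alpha^*$ distributes these edges within $S$, giving each node at most $1-\eta$. Add a loop at each node of $S$ to make up the difference. Then $f'_u-f_u$ is the weight of this loop, which lies in $[0,1]$.

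For $\sigma=-1$, take the edges $e$ with $\alpha^{*e}_u>0$ for some $u\in S$. By Fact 2.1(a), all their nodes have $r^G\ge1+\eta$. These edges therefore lie in $S\cup V_+$, so they are live and satisfy (c). Put
$$w'_e:=\sum_{u\in e\cap S}\frac{1+\eta}{r^G(u)}\,\alpha_u^{*e}.$$
The summands give the distribution in (a). Since $w'_e\le w_e$, we have $f'_u\le f_u$, which gives (b). □

**Energy.** For $u\in S$, define
$$(x_u^t,q_u^t):=\begin{cases}(h_u^t,\ s_u^t)&\text{if }\sigma=1,\\(\theta t-h_u^t,\ 1-s_u^t)&\text{if }\sigma=-1.\end{cases}$$
Thus $x_u^t$ measures how far $u$ has moved towards the wrong answer. In both cases $x^0=0$ and
$$q_u^{t+1}=\mathrm{clip}\big(q_u^t+\sigma(\hat f_u^t-1)\big),\qquad x^{t+1}=x^t+\theta q^{t+1}\ge x^t.\tag{1}$$

Let $\gamma:=1/K$, so that $\gamma\kappa\le\eta/20$. For $x\in\mathbb R^S$ and $e\in E'$, put
$$\mu_e(x):=-\sigma\ln\sum_{u\in e\cap S}\exp(-\sigma x_u).$$
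This function is non-decreasing in each coordinate. Adding a constant to all coordinates adds the same constant to $\mu_e$. Define
$$A(x):=\sum_{u\in S}\exp(\gamma x_u),\qquad B(x):=\sum_{e\in E'}w'_e\exp(\gamma\mu_e(x)),\qquad W:=\frac{\sigma(A-B)}\gamma,$$
$$\mathcal E_t:=W(x^t)+\frac\theta2\sum_{u\in S}\exp(\gamma x_u^t)\,(q_u^t)^2.$$

We shall use that every probability vector $p$ with at most $k$ entries satisfies
$$\sum_u\big|p_u^{1\pm\gamma}-p_u\big|=\Big|\sum_up_u^{1\pm\gamma}-1\Big|\le k^\gamma-1\le\gamma\kappa.\tag{2}$$
Indeed, the differences all have the same sign, $\sum_up_u^{1\pm\gamma}$ lies in $[k^{-\gamma},k^\gamma]$ by Jensen's inequality, and $2^a-1\le a$ for $a\in[0,1]$.

**Lemma 4.3 (Energy Controls Every Node)** *We have $A(x)+B(x)\le3\gamma W(x)/\eta$ for all $x$. Moreover, $\gamma\mathcal E_0\le2\eta n$.*

PROOF. For $u\in e\cap S$ we have $\sigma\mu_e(x)\le\sigma x_u$. Lemma 4.2(a) therefore gives $\sigma B\le\sigma(1-\sigma\eta)A$, that is, $\gamma W\ge\eta A$. Hence $A+B\le2A+\gamma W\le3\gamma W/\eta$.

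At $x=0$, the value $\exp(\gamma\mu_e)=|e\cap S|^{-\sigma\gamma}$ is within $\gamma\kappa$ of 1, and $\sum_ew'_e=(1-\sigma\eta)|S|$. Thus $\gamma\mathcal E_0\le(\eta+2\gamma\kappa+\gamma\theta/2)|S|\le2\eta n$. □

**Lemma 4.4 (Energy Grows Slowly)** *For $0\le t<T$, we have $\mathcal E_{t+1}\le(1+\gamma\theta/4)\,\mathcal E_t$.*

PROOF. Write $q=q^t$, $q^+=q^{t+1}$, $D=q^+-q$ and $z=x^t+\theta q$. Put
$$a_u:=\exp(\gamma z_u),\qquad b_e:=\exp(\gamma\mu_e(z)),\qquad M:=A(z)+B(z).$$
The quantities $\pi,f,\hat f,f'$ refer to iteration $t$.

*Step 1: linearizing the exponentials.* The points $x^t$, $z$ and $x^{t+1}$ lie in $x^t+[0,\theta]^S$. So the three values of any coordinate, or of any $\mu_e$, lie in an interval of length $\theta$. For $c,c',\bar c$ in such an interval, the mean value theorem gives
$$\Big|\frac{\exp(\gamma c')-\exp(\gamma c)}\gamma-\exp(\gamma\bar c)(c'-c)\Big|\le2\gamma\theta^2\exp(\gamma\bar c).$$
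With $I_e:=\sigma\big(\mu_e(x^{t+1})-\mu_e(x^t)\big)$, we obtain
$$W(x^{t+1})-W(x^t)\le\sigma\theta\sum_{u\in S}a_uq_u^+-\sum_{e\in E'}w'_eb_eI_e+2\gamma\theta^2M.\tag{3}$$

*Step 2: nodes outside $S$ supply no energy.* We claim that
$$I_e\ge\sum_{u\in e\cap S}\pi_u^e\big(\sigma\theta q_u^+-\theta^2D_u^2\big).\tag{4}$$
Define
$$Z(x):=\sum_{u\in e\cap S}\exp(-\sigma x_u),\qquad R:=\sum_{v\in(e\cap V_0)\setminus S}\exp(-y_v^t),\qquad\nu(x):=-\ln(Z(x)+R).$$
If $\sigma=1$, then $z=y^t$ on $S$, and $Z(x^{t+1})\le Z(x^t)$ by (1). If $\sigma=-1$, then $z=\theta(t+1)-y^t$ on $S$, and $R=0$ by Lemma 4.2(c). In both cases, $\pi_u^e=\exp(-\sigma z_u)/(Z(z)+R)$ and
$$I_e=\ln\frac{Z(x^t)}{Z(x^{t+1})}\ge\ln\frac{Z(x^t)+R}{Z(x^{t+1})+R}=\nu(x^{t+1})-\nu(x^t).$$

The function $\nu$ is concave, with partial derivatives $\sigma\pi_u^e$ at $z$. Hence $\nu(z)-\nu(x^t)\ge\sigma\theta\sum_u\pi_u^eq_u$, where sums run over $e\cap S$. Next, $x^{t+1}=z+\theta D$. Using $\ln(1+a)\le a$, and $\exp(a)\le1+a+a^2$ for $|a|\le1$, we get
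$$\nu(x^{t+1})-\nu(z)=-\ln\Big(1+\sum_u\pi_u^e\big(\exp(-\sigma\theta D_u)-1\big)\Big)\ge\sum_u\pi_u^e\big(\sigma\theta D_u-\theta^2D_u^2\big).$$
Adding the two estimates proves (4).

*Step 3: moving the factors from edges to nodes.* The numbers $p_u:=\exp(-\sigma z_u)/Z(z)$ form a probability vector on $e\cap S$. They satisfy $p_u\ge\pi_u^e$ and $a_u=b_ep_u^{-\sigma\gamma}$. By (2), $\sum_u\pi_u^e|a_u-b_e|\le\gamma\kappa b_e$. Each bracket in (4) has absolute value at most $\theta(1+\theta)$. Substituting (4) into (3) and replacing $b_e$ by $a_u$ therefore yields
$$W(x^{t+1})-W(x^t)\le\sum_{u\in S}a_u\Big[\sigma\theta(1-f'_u)q_u^++\theta^2f'_uD_u^2\Big]+\gamma\kappa\theta(1+\theta)B(z)+2\gamma\theta^2M.\tag{5}$$

*Step 4: the change of speed.* If $q_u^+>0$, then (1) and Lemma 4.2(b) give $D_u\le\sigma(\hat f_u-1)\le\sigma(f'_u-1)+\gamma$. So in every case
$$\sigma(1-f'_u)q_u^+\le\gamma-D_uq_u^+=\gamma-\tfrac12\big((q_u^+)^2-q_u^2+D_u^2\big).$$
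If $D_u\ne0$, then Lemmas 4.1 and 4.2(b) give $f'_u\le4$. So in every case $\theta^2f'_uD_u^2\le\theta D_u^2/2$. The square bracket in (5) is thus at most
$$\gamma\theta-\tfrac\theta2\big((q_u^+)^2-q_u^2\big).$$

Both $\exp(\gamma x_u^t)$ and $\exp(\gamma x_u^{t+1})$ are within $2\gamma\theta a_u$ of $a_u$. Hence the second term of the energy increases by at most
$$\tfrac\theta2\sum_{u\in S}a_u\big((q_u^+)^2-q_u^2\big)+2\gamma\theta^2A(z).$$
Adding this to (5), the squared speeds cancel, and
$$\mathcal E_{t+1}-\mathcal E_t\le\gamma\kappa\theta(1+4\theta)M=\tfrac32\gamma\kappa\theta M.$$
By Lemma 4.3, $M\le\exp(\gamma\theta)\big(A(x^t)+B(x^t)\big)\le\frac{10}3\gamma\mathcal E_t/\eta$. The increase is therefore at most $5\gamma\theta(\gamma\kappa/\eta)\mathcal E_t\le\gamma\theta\mathcal E_t/4$. □

**Theorem 4.5 (Threshold Test)** *Given a valid partition, Algorithm 1 takes $O(\kappa\eta^{-1}\log n)$ iterations. Every $u\in V_0$ with $r^G(u)\le(1-\eta)\lambda$ answers LOW, and every $u\in V_0$ with $r^G(u)\ge(1+\eta)\lambda$ answers HIGH.*

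PROOF. For $u\in S$, Lemmas 4.3 and 4.4 give
$$\exp(\gamma x_u^T)\le3\gamma\mathcal E_T/\eta\le6n\exp(\gamma\theta T/4).$$
Hence $x_u^T\le K\ln(6n)+\theta T/4<\theta T/2$. This says that $h_u^T<\theta T/2$ when $\sigma=1$, and that $h_u^T>\theta T/2$ when $\sigma=-1$. □

### 4.2 Rate of Convergence

**Lemma 4.6 (Coarse Estimates, after [7])** *In Algorithm 2, $b(u)/(2k)<r^G(u)<2b(u)$ for all $u$.*

PROOF. Fix a power of two $b$, and let $H:=\{u:r^G(u)\ge b\}$. By Fact 2.1(a), a node of $H$ receives weight under $\alpha^*$ only from edges inside $H$. So its incident edges inside $H$ weigh at least $b$. By induction, $b_t\ge b$ on $H$ for all $t$. Choosing $b$ with $b\le r^G(u)<2b$ gives $r^G(u)<2b(u)$.

Now let $X_t:=\{u:r^G(u)\le b/(2k),\ b_t(u)\ge b\}$. Let $E_t$ consist of the edges that meet $X_{t+1}$ and have $b_t\ge b$ at all their nodes. The update rule gives $b|X_{t+1}|\le k\,w(E_t)$. By Fact 2.1(a), $\alpha^*$ assigns all the weight of $E_t$ to $X_t$, so $w(E_t)\le|X_t|\,b/(2k)$. Thus $|X_{t+1}|\le|X_t|/2$, and the last set is empty. Taking $b=b(u)$ completes the proof. □

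**Theorem 4.7 (Convergence at Every Node)** *For $\epsilon\in(0,1]$, Algorithm 2 returns $\tilde r$ with $\tilde r\le r^G\le(1+\epsilon/4)\tilde r$ after*
$$O\big((\epsilon^{-1}+\log\kappa)\,\kappa\log n\big)$$
*iterations. On graphs this is $O(\epsilon^{-1}\log n)$. On graphs with integer weights, where the weights and $1/\epsilon$ are at most $n^{O(1)}$, it runs in $O(\epsilon^{-1}\log n)$ CONGEST rounds.*

PROOF. We show that $l_u\in\delta\mathbb Z$ and $\log_2r^G(u)\in[l_u,l_u+4\delta]$ after every stage. Initially this follows from Lemma 4.6, because $\kappa+2\le3\delta$.

Suppose it holds before a stage. Then all partitions in line 4 are valid. The choice of $\eta$ ensures $2^{-\delta/2}\le1-\eta$ and $1+\eta\le2^{\delta/2}$. By Theorem 4.5, the answer HIGH at $c$ implies $\log_2r^G(u)>c-\delta/2$, and the answer LOW implies $\log_2r^G(u)<c+\delta/2$.

The point $c_u$ either received the answer HIGH or equals $l_u$. The point $c_u+\delta$ either received the answer LOW or equals $l_u+4\delta$. Hence $\log_2r^G(u)\in[c_u-\delta/2,\ c_u+3\delta/2]$, which is the new interval. At termination, $2^{4\delta}\le2^{\epsilon/4}\le1+\epsilon/4$.

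Line 1 takes $O(\log n)$ iterations, since a node finds $b_{t+1}(u)$ by weighted selection in time linear in its degree. There are $\lceil\log_2\kappa\rceil$ stages with $\delta>1$, each taking $O(\kappa\log n)$ iterations. Every other stage takes $O(\kappa\delta^{-1}\log n)$ iterations, and these bounds sum to $O(\kappa\epsilon^{-1}\log n)$. In one stage, a node belongs to $V_0$ in three tests. An edge $e$ is live only if $0<c-\min_{u\in e}l_u<4\delta$, so it also takes part in three tests. The parallel tests therefore take linear work per iteration in total.

On a graph, it suffices for a node to send the exponents of its values $b_t(u)$, the integers $l_u/\delta$, and its three speeds. The speeds are multiples of $1/K$ in $[0,1]$, and neighbors reconstruct the heights from them. Under the stated assumptions, each message has $O(\log n)$ bits. □

### 4.3 Correctness of the Recovery

Let $\tilde r$ be as in Theorem 4.7. Then $\beta_u^{*e}:=\alpha_u^{*e}/w_e$ defines a point of $\mathcal K$ whose residuals are all zero.

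Put $\Phi(\omega):=\max_{\beta\in\mathcal K}\Lambda(\omega,\beta)$. Each $\Lambda(\cdot,\beta)$ is convex. Hence $\Phi$ is convex and has the subgradient
$$\nabla\Phi(\omega):=\Big(\sinh(\xi_e)\big(2k-\|\beta^e\|_2^2\big),\ -g_e(\beta)\Big)_{e\in E},\qquad\beta=\beta(\omega).$$
This vector is orthogonal to $F(\omega)$. With $c_e:=\cosh\xi_e$, define $\|(a,b)\|_\omega^2:=\sum_e(c_ea_e^2+b_e^2/c_e)$.

**Lemma 4.8 (Monotone Potential)** *No repetition of line 2 in Algorithm 3 increases $\Phi(\omega)$.*

PROOF. We first show that, for any $\omega$ and any $d=(a,b)$ with $\|a\|_\infty\le1$,
$$\Phi(\omega+d)\le\Phi(\omega)+\langle\nabla\Phi(\omega),d\rangle+4k\|d\|_\omega^2.\tag{6}$$
Take $\beta\in\mathcal K$ and put $L_e:=\|\beta^e-\beta^e(\omega)\|_2$. Strong concavity gives $\Lambda(\omega,\beta)\le\Phi(\omega)-\sum_ec_eL_e^2$. Replacing $\beta(\omega)$ by $\beta$ changes $g_e$ by at most $\sqrt kL_e$, and changes $\|\beta^e\|_2^2$ by at most $2\sqrt kL_e$. Also, $\cosh(\xi_e+a_e)\le c_e+a_e\sinh\xi_e+c_ea_e^2$. Together these give
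$$\Lambda(\omega+d,\beta)\le\Phi(\omega)+\langle\nabla\Phi(\omega),d\rangle+\sum_e\Big[2kc_ea_e^2+\sqrt k\,(2c_e|a_e|+|b_e|)L_e-c_eL_e^2\Big].$$
Maximizing over $L_e$ bounds the bracket by $4kc_ea_e^2+kb_e^2/(2c_e)$. This proves (6).

Now let $\omega'=\omega+\tau F(\omega)$ and $\omega^+=\omega+\tau F(\omega')$. Put
$$(P,U):=\nabla\Phi(\omega)-\nabla\Phi(\omega'),\qquad\Gamma:=\sum_e\big(P_e^2/c_e+c_eU_e^2\big),\qquad d:=\tau\,(P_e/c_e,\ c_eU_e)_e.$$
Both $d$ and $\omega^+-\omega'=\tau(U,-P)$ have squared norm $\tau^2\Gamma$ at $\omega$.

Residuals lie in $[-1,k-1]$, so $|\xi'_e-\xi_e|\le0.1$ and $\tau|U_e|\le0.1$. Thus $\cosh\xi'_e$ and $c_e$ differ by a factor of at most $1.2$, and $\tau|P_e|/c_e\le2k\tau\cdot2.2<1$. So (6) applies to both displacements. Convexity and (6) at $\omega$ give
$$\Phi(\omega')+\langle\nabla\Phi(\omega'),\omega-d-\omega'\rangle\le\Phi(\omega-d)\le\Phi(\omega)-\langle\nabla\Phi(\omega),d\rangle+0.4\,\tau\Gamma.$$
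Since $\langle(P,U),d\rangle=\tau\Gamma$, this rearranges to
$$\Phi(\omega')+\langle\nabla\Phi(\omega'),\omega-\omega'\rangle\le\Phi(\omega)-0.6\,\tau\Gamma.$$
Finally, $\omega^+-\omega$ is orthogonal to $\nabla\Phi(\omega')$. So (6) at $\omega'$ gives
$$\Phi(\omega^+)\le\Phi(\omega')+\langle\nabla\Phi(\omega'),\omega-\omega'\rangle+0.48\,\tau\Gamma\le\Phi(\omega).\qquad\square$$

**Theorem 4.9 (Accurate Invariant Pair)** *Given the output of Algorithm 2, Algorithm 3 takes $O(k\epsilon^{-1}\log(2m))$ iterations and returns an invariant pair $(r,\alpha)$ in which $r$ is $\epsilon$-accurate. On graphs, the two algorithms together take $O(\epsilon^{-1}\log n)$ iterations.*

PROOF. By Lemma 4.8, the final $\omega$ satisfies
$$k\sum_e\cosh\xi_e\le\Lambda(\omega,\beta^*)\le\Phi(\omega)\le\Phi(0)\le2km.$$
Hence $|\xi_e|\le\ln(4m)$. Since $g_e$ is affine, $\xi_e=\tau Tg_e(\bar\beta)$, and so $|g_e(\bar\beta)|\le\epsilon/4$. Line 4 therefore defines a point of $\mathcal D(G)$. As $\bar\beta\in\mathcal K$,
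$$\frac{r^G(u)}{(1+\epsilon/4)^2}\le r(u)\le\frac{1+\epsilon/4}{1-\epsilon/4}\,r^G(u).$$
For $\epsilon\le1$, this implies that $r$ is $\epsilon$-accurate.

The computation of $\beta(\omega)$ separates over the nodes. Each node minimizes a separable, strictly convex quadratic over a box, with one linear form confined to an interval. Either the minimizer over the box is feasible, or the form equals an endpoint of the interval at the optimum. The latter case is a continuous quadratic knapsack problem, which is solvable in linear time [6]. So each evaluation of $F$ is one iteration. For graphs, $k=2$ and $m\le n^2$. □

### 4.4 Euclidean Error

We use the guarantee of FISTA [4, Theorem 4.4]. Suppose a convex function has an $L$-Lipschitz gradient with respect to a Euclidean norm, and has a minimizer $x^*$ over a closed convex set. After $t$ steps from $x^0$, each using one gradient and one projection in that norm, the objective error is at most $2L\|x^0-x^*\|^2/(t+1)^2$. FISTA was first applied to $Q$ in [15]. Our gain comes from choosing the norm according to an accurate pair.

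**Theorem 4.10 (Euclidean Convergence)** *On a graph, for every $t\ge1$, $O(\log n+t)$ iterations yield an invariant pair with $\|r-r^G\|_2\le7\|r^G\|_2/t$.*

PROOF. Theorem 4.9 with $\epsilon=1$ gives an invariant pair $(r^0,\alpha^0)$ with $r^0\le2r^G$. For an edge $e=\{u,v\}$ with $u\ne v$, let $c_{uv}$ be the weight that $u$ receives from $e$ under $\alpha^0$. Introduce a variable $x_{uv}\in[0,c_{uv}]$ for the amount that $u$ passes to $v$, omitting it if $c_{uv}=0$.

Every such $x$ defines a point of $\mathcal D(G)$. Its induced vector is $r^0+\mathrm{in}(x)-\mathrm{out}(x)$, where $\mathrm{in}_v(x):=\sum_ux_{uv}$ and $\mathrm{out}_u(x):=\sum_vx_{uv}$. Define
$$\|x\|_\circ^2:=\|\mathrm{in}(x)\|_2^2+\sum_{(u,v)}\frac{r^0(u)}{c_{uv}}\,x_{uv}^2.$$
By Cauchy-Schwarz, $\mathrm{out}_u(x)^2\le r^0(u)\sum_vx_{uv}^2/c_{uv}$ for all real $x$. Hence $\|\mathrm{in}(x)-\mathrm{out}(x)\|_2^2\le2\|x\|_\circ^2$. So $Q$, as a function of $x$, has a 4-Lipschitz gradient in this norm.

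The point $x^*_{uv}:=\max(0,c_{uv}-\alpha_u^{*e})$ represents $\alpha^*$. It satisfies $x^*_{uv}\le\alpha_v^{*e}$ and $x_{uv}^*\le c_{uv}$. Therefore
$$\|x^*\|_\circ^2\le\|r^G\|_2^2+\|r^0\|_2^2\le5\|r^G\|_2^2.$$
Run FISTA from $x=0$. By Fact 2.1(b), after $t$ steps we have $\|r-r^G\|_2^2\le40\|r^G\|_2^2/t^2$.

The norm couples only variables with the same receiver $v$, so each projected gradient step separates over the nodes. Treating $\mathrm{in}_v(x)$ as one more variable turns the problem at $v$ into a continuous quadratic knapsack problem [6]. Each step is therefore one iteration. □

## 5. LOWER BOUNDS

Su and Vu [19] proved an $\Omega(1/\epsilon)$ bound for dense subgraph detection by an indistinguishability argument. The two arguments below are of the same type. The first also uses edge subdivision, a device used for packing and covering problems in [9].

**Theorem 5.1 (Coordinate-wise Error)** *Let $\epsilon\le1/6$ and $n\ge3/\epsilon$. Suppose a LOCAL algorithm returns an $\epsilon$-accurate vector with probability greater than $1/2$ on every unweighted graph with at most $n$ nodes and maximum degree at most 5. Then it takes $\Omega(\epsilon^{-1}\log(\epsilon n))$ rounds.*

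PROOF. Put $\ell:=\lfloor1/(6\epsilon)\rfloor$ and $d:=\lfloor\log_2(n/\ell)\rfloor-1\ge3$. Let $G_0$ be the complete binary tree of depth $d$, with each edge replaced by a path of length $\ell$. It has at most $n$ nodes. Obtain $G_1$ by adding a 4-regular graph on the leaves.

Since $G_0$ is a tree, $r^{G_0}<1$ everywhere. In $G_1$, split the added edges evenly. Let the $i$-th edge from the top of each path give $\frac12+\frac i{2\ell}$ to its upper end and the rest to its lower end. Leaves then receive 2, inner nodes of paths receive $1+\frac1{2\ell}$, and all other nodes receive $1+\frac1\ell$. By Fact 2.1(b), $r^{G_1}\ge1+3\epsilon\ge(1+\epsilon)^2$ everywhere.

The root must therefore output less than $1+\epsilon$ in $G_0$, and at least $1+\epsilon$ in $G_1$. With fewer than $d\ell$ rounds, its output has the same distribution in both graphs. □

**Proposition 5.2 (Euclidean Error)** *For every deterministic $t$-round LOCAL algorithm, there is an unweighted graph on which $\|r-r^G\|_2\ge\|r^G\|_2/(12(t+1))$.*

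PROOF. Take a path on $n=4t+4$ nodes, and the cycle obtained by joining its ends. Their density vectors are constant, with values $1-1/n$ and $1$. The middle $n/2$ nodes give the same outputs in both graphs. So one of the two errors is at least $\sqrt{n/2}/(2n)\ge\sqrt n/(12(t+1))$, while $\|r^G\|_2\le\sqrt n$ in both. □

## 6. CONCLUSION AND FUTURE WORK

All layers of the decomposition of a weighted graph can be approximated within a factor $1+\epsilon$ in $O(\epsilon^{-1}\log n)$ local iterations. For $n^{-c}\le\epsilon\le1/6$ with fixed $c<1$, no local algorithm is asymptotically faster, even with randomness and unlimited messages. After $O(\log n)$ initial iterations, the relative Euclidean error also decreases at the optimal worst-case rate $1/t$.

For hypergraphs, we do not know whether the factor $\log k$ in Theorem 4.7 is needed for linear-work iterations, or whether the factor $k$ in Theorem 4.9 can be made logarithmic. Theorems 4.9 and 4.10 assume exact real arithmetic, so our CONGEST bound covers only the density estimates. We have not optimized the constants or evaluated the algorithms experimentally.
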